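\documentclass[envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\A}{\Rightarrow}
\newcommand{\st}{\star}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ob}{\mathsf{o}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\el}{\mathit{elim}}
\newcommand{\nf}{\mathit{nf}}
\newcommand{\cp}{\mathit{cap}}
\newcommand{\I}[1]{[\![#1]\!]}
\newcommand{\C}[1]{\langle #1\rangle}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\G}{\Gamma}
\newcommand{\tto}{\twoheadrightarrow}

\begin{document}

\title{Equations on connectives\\ in the Calculus of Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the Calculus of Constructions with propositional connectives
when conversion includes equations between formulas, such as
associativity, currying or distributivity. The two sides of an equation
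must have the same variables, but they need not be linear. Subject
reduction is ensured by comparing type arguments before contracting a
cut. We show that normalization is then governed by a purely equational
property, rigidity.

If the equations are not rigid, some typable term has no normal form and
type-checking is undecidable. If they are rigid and stratified, the
calculus is strongly normalizing, and type-checking is decidable exactly
when the word problem is. Stratification holds whenever the equivalence
classes are finite, and for all equations on $\wedge$, $\vee$, $\top$
and $\bot$. Finally, take finitely many intuitionistically valid
equations with finite classes, which are either linear and rigid, or
orientable into a left-linear convergent system. For these, we extend
the reduction so that, in addition, every closed normal proof ends with
an introduction.
\end{abstract}


\section{Introduction}

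In the Calculus of Constructions (CC) \cite{coquand88}, convertible
propositions have the same proofs. The larger the conversion relation,
the less has to be written in a proof. The Calculus of Algebraic
Constructions \cite{blanqui05} adds rewrite rules to this relation, and
Blanqui showed in \cite{blanqui03} that one can also add linear equations
with finite equivalence classes, under suitable syntactic conditions.
One of these conditions, which he points out as an important limitation,
forbids equations on predicate symbols. He argues that equations on
connectives are incompatible with the Curry-Howard isomorphism, and
shows that the commutativity of conjunction destroys subject reduction.

Later extensions, such as \cite{strub10,blanqui16}, deal with equations
between objects. In Deduction Modulo \cite{dowek03}, rules on
propositions rewrite atomic propositions. System~I \cite{diazcaro19}
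does identify compound propositions. It is simply typed, treats one
fixed set of isomorphisms, and has a non-deterministic projection; a
polymorphic variant is proposed in \cite{sottile21}. To our knowledge,
there is no criterion telling which equations on connectives an
impredicative calculus can support.

In this paper, we give a criterion which is necessary in all cases, and
sufficient under a stratification hypothesis weaker than the finiteness
of equivalence classes (Theorem~\ref{th-main}). We only consider
equations whose two sides have the same variables. The criterion says
that the equations must not allow two different variables to be brought
to the same place of a formula. For linear equations, it coincides with
the \emph{rigidity} introduced by Szawiel and Zawadowski \cite{szawiel12}
for describing polynomial monads, so we keep this name. Associativity,
unit laws, currying and one-sided distributivity are rigid.
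Commutativity, idempotence and two-sided distributivity are not, and
each of them makes type-checking undecidable.

We then turn to the Curry-Howard isomorphism. Consider a finite set of
intuitionistically valid equations which, as in \cite{blanqui03}, is
linear and has finite classes. We prove that the reduction has a
terminating, type-preserving extension in which closed normal proofs end
with an introduction if and only if the equations are rigid
(Theorem~\ref{th-can} and Corollary~\ref{cor-lin}). The positive
direction covers some non-linear equations too.


\section{The Calculus of Constructions with connectives}

We refer to \cite{barendregt92} for typed $\lambda$-calculi and use the
notations of \cite{blanqui03}: the sorts are $\st$ and $\Box$,
abstractions are written $[x:T]u$, products $(x:T)V$ or $T\A V$, and
$\vec t$ is a sequence. We write $\vec T\A V$ for
$T_1\A\cdots\A T_n\A V$.

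Connectives are specified by their introduction rules, as in
\cite{schroeder84}. We fix a finite set $\cC$ of \emph{connectives}. A
connective $c$ of arity $n$ has \emph{constructors} $k_1,\ldots,k_q$
($q\ge0$). Each constructor $k$ has a list $\vec T_k$ of argument types,
which are \emph{simple types}, that is, built from $X_1,\ldots,X_n$ with
$\A$. Every $X_i$ must occur in an argument type of some constructor of
$c$. The connective is \emph{first-order} if all these argument types are
variables, and \emph{higher-order} otherwise.

For instance, $\wedge$ has one constructor $pair$ with argument types
$X_1,X_2$, and $\vee$ has two constructors, with argument type $X_1$ and
$X_2$ respectively. They are first-order, and so are $\top$ and $\bot$.
The implication $\supset$ has one constructor with argument type
$X_1\A X_2$. It is higher-order.

We write $V(\vec A)$ for $V\{\vec X\mapsto\vec A\}$. The elimination rule
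of $c$ is expressed by the type $D_c$ below, and each constructor $k$ of
$c$ gives a term $\hat k$:
\[
\begin{array}{rcl}
D_c&=&(Z:\st)(\vec T_{k_1}\A Z)\A\cdots\A(\vec T_{k_q}\A Z)\A Z,\\[1mm]
\hat k&=&[Z:\st][y_{k_1}:\vec T_{k_1}\A Z]\cdots[y_{k_q}:\vec T_{k_q}\A Z]\,y_k\,\vec x.
\end{array}
\]
In System F, we have $\vec X:\st,\vec x:\vec T_k\vdash\hat k:D_c$.

As in \cite{geuvers94}, we separate objects, predicates and kinds in the
syntax. We also record the arity of predicates. \emph{Classes} are given
by
\[
\alpha::=\ob\mid\pi\qquad\qquad\pi::=\pr\mid\alpha\to\pi.
\]
Terms of class $\ob$ are \emph{objects}, those of a class $\pi$ are
\emph{predicates}, and those of class $\pr$ are \emph{types}. Every
variable has a class, and substitutions preserve classes. An
\emph{$\alpha$-domain} is a type if $\alpha=\ob$, and a kind for $\alpha$
otherwise. In a declaration $x:T$ with $x$ of class $\alpha$, $T$ must be
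an $\alpha$-domain. Besides $\Box$ and the variables, the terms are as
follows, where $x$ has class $\alpha$.

\begin{itemize}
\item $\st$ is a kind for $\pr$. If $K$ is a kind for $\pi$, then
$(x:T)K$ is a kind for $\alpha\to\pi$.
\item If $B$ and $\vec A$ are types, so are $(x:T)B$ and $c(\vec A)$.
\item If $P$ has class $\pi$, then $[x:T]P$ has class $\alpha\to\pi$. If
$P$ has class $\alpha\to\pi$ and $u$ has class $\alpha$, then $Pu$ has
class $\pi$.
\item If $t,\vec u$ are objects, $\vec A$ are types and $v$ is an object
or a predicate, then $[x:T]t$, $tv$, $\el_c(\vec A;t)$ and the
\emph{constructor term} $k(\vec A;\vec u)$ are objects.
\end{itemize}

All the typable terms of CC fit in this grammar. We take the typing rules
of CC, with the relation $\simeq$ of the next section in the conversion
rule. We add the following rules, where $\G$ is a valid environment and
$k$ is a constructor of $c$:
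\[
\frac{\G\vdash\vec A:\st}{\G\vdash c(\vec A):\st}
\qquad
\frac{\G\vdash\vec A:\st\quad\G\vdash\vec u:\vec T_k(\vec A)}
{\G\vdash k(\vec A;\vec u):c(\vec A)}
\qquad
\frac{\G\vdash\vec A:\st\quad\G\vdash t:c(\vec A)}
{\G\vdash\el_c(\vec A;t):D_c(\vec A)}
\]
They are called (form), (intro) and (elim). If $\G\vdash t:T$, then
either $t$ is a kind and $T=\Box$, or $t$ has a class $\alpha$ and $T$ is
an $\alpha$-domain.


\section{Equations on connectives}

A \emph{formula} is a type built from variables and connectives only. An
\emph{equation} is a pair of formulas $l=r$ having the same variables.
One side may be a variable. The equation is \emph{linear} if no variable
is repeated in $l$ or in $r$. Examples are:
\[
\begin{array}{rcl@{\qquad}l}
(X\wedge Y)\wedge Z&=&X\wedge(Y\wedge Z)&\text{(associativity)}\\
(X\wedge Y)\supset Z&=&X\supset(Y\supset Z)&\text{(currying)}\\
X\supset(Y\wedge Z)&=&(X\supset Y)\wedge(X\supset Z)&\text{(distributivity of $\supset$)}\\
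X\wedge(Y\vee Z)&=&(X\wedge Y)\vee(X\wedge Z)&\text{(left distributivity)}\\
X\wedge\top&=&X&\text{(unit)}\\
X\wedge Y&=&Y\wedge X&\text{(commutativity)}
\end{array}
\]

Let $\cE$ be a set of equations. An \emph{$\cE$-step} replaces, anywhere
in a term, an instance of one side of an equation by the same instance of
the other side. The equivalence generated by these steps is written
$\sim$. We also use formulas \emph{over} an arbitrary set, whose elements
play the role of variables. Modulo $\sim$, they form the free
$\cE$-algebra over this set.

The \emph{reduction} $\to$ is the closure by context of two rules:
\[
\begin{array}{l@{\quad}rcl@{\quad}l}
(\beta)&([x:T]v)u&\to&v\{x\mapsto u\}&\text{if $x$ and $u$ have the same class,}\\[1mm]
(\iota)&\el_c(\vec A;k(\vec B;\vec u))&\to&\hat k\{\vec X\mapsto\vec B,\vec x\mapsto\vec u\}
&\text{if $k$ belongs to $c$ and $\vec A\simeq\vec B$.}
\end{array}
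\]
The \emph{conversion} $\simeq$ is the least congruence containing
$(\beta)$, the $\cE$-steps, and the instances of $(\iota)$ in which
$\vec A=\vec B$. It is therefore also the equivalence generated by $\to$
and $\sim$. These relations are stable by substitution. Normal forms and
normalization always refer to $\to$: equations are taken into account
when matching the rule $(\iota)$. Replacing a non-left-linear rule by a
conditional one in this way goes back to Klop and de Vrijer
\cite{klop89}.

The condition in $(\iota)$ removes the counter-example to subject
reduction given in \cite{blanqui03}. But a more serious problem appears.
Let $\pi_1(A,B;t)$ stand for $\el_\wedge(A,B;t)\,A\,([x:A][y:B]x)$. With
commutativity, if $a:A$ and $b:B$, then $\pi_1(B,A;pair(A,B;a,b))$ has
type $B$, and it reduces to $a$ as soon as a substitution makes $A$ and
$B$ equal. This is a form of Girard's operator $J$
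\cite{girard71,harper99}, and the usual loop can be written. With
$U=(X:\st)X\A X$ and $\delta=[u:U]\,u\,U\,u$, let
\[
w=[X:\st]\,\pi_1(X\A X,U\A U;\,pair(U\A U,X\A X;\,\delta,[x:X]x)).
\]
Then $w:U$ and $\delta w\to^+\delta w$. Abel and Coquand \cite{abel20}
obtain a similar loop from proof-irrelevant equality. We are going to see
that, for stratified equations, this is the only kind of obstruction.


\section{Conditions of strong normalization}

The \emph{skeleton} $s^\circ$ of a formula $s$ is obtained by replacing
all its variables by one fixed variable $X_0$.

\begin{definition}[Rigidity]
\label{def-rigid}
Let $\approx$ be the least equivalence relation on formulas which
contains $\sim$ and is closed under \emph{cancellation}:
\begin{center}
if $c(\vec s)\approx c(\vec t)$ and $s_i^\circ\sim t_i^\circ$ for all
$i$, then $s_i\approx t_i$ for all $i$.
\end{center}
$\cE$ is \emph{rigid} if no two distinct variables are related by
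$\approx$.
\end{definition}

Note that $\approx$ is not required to be a congruence, and that rigidity
does not depend on the constructors.

\begin{definition}[Stratification]
The \emph{depth} of a formula is the greatest number of higher-order
connectives on one of its branches. $\cE$ is \emph{stratified} if the
depth is bounded on each $\sim$-class of formulas, and is $0$ on the
class of a variable.
\end{definition}

Equations that only contain first-order connectives preserve the depth,
so they are stratified. Equations with \emph{finite classes} (of
formulas) are stratified too, since the class of a variable is then a
singleton. Indeed, if $X\sim s\ne X$, then $X$ occurs in $s$, and we can
substitute $s$ for $X$ indefinitely.

\begin{theorem}[Normalization and decidability]
\label{th-main}
\begin{enumerate}
\item If $\cE$ is rigid and stratified, then every typable term is
strongly normalizing, and type-checking is decidable iff $\sim$ is
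decidable on formulas.
\item If $\cE$ is not rigid, then some typable term has no normal form,
and type-checking is undecidable.
\end{enumerate}
Hence, for stratified equations, rigidity, weak normalization and strong
normalization are equivalent.
\end{theorem}

The rule $(\iota)$ leaves some cuts unreduced, for instance when a proof
is introduced at type $(A\wedge B)\wedge C$ and eliminated at type
$A\wedge(B\wedge C)$. Our second theorem eliminates these cuts from closed
proofs. It uses two more notions.

Let $s^F$ be the type of System F defined by $X^F=X$ and
$c(\vec s)^F=D_c(\vec s^{\,F})$. An equation $l=r$ is \emph{valid} if
$l^F\A r^F$ and $r^F\A l^F$ are inhabited in System F. All the
equivalences of intuitionistic propositional logic are valid.

A \emph{normalizer} for $\cE$ is a function $\nf$ on formulas such that
$\nf(s)\sim s$, $s\sim t$ implies $\nf(s)=\nf(t)$, and
$\nf(s\nu)=\nf(s)\nu$ for every map $\nu$ from variables to variables,
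injective or not. By the last condition, $\nf$ extends to formulas over
any set and commutes with all maps between such sets. In particular,
$\nf(s)^\circ=\nf(s^\circ)$.

\begin{theorem}[Canonicity]
\label{th-can}
Let $\cE$ be a finite set of valid equations with finite classes and a
computable normalizer. One can add rules on objects to $\to$ and $\simeq$
in such a way that:
\begin{itemize}
\item ${\to}\cup{\sim}$ is confluent and $\to$ preserves typing,
\item typable terms are strongly normalizing and type-checking is
decidable,
\item there is no closed proof of $(Z:\st)Z$,
\item every normal object typable in the empty environment is an
abstraction or a constructor term.
\end{itemize}
\end{theorem}

The next lemma gives ways of checking the conditions. Following
\cite{bojanczyk12}, a linear formula $s$ is \emph{flabby} if $s\sim s\nu$
for some permutation $\nu$ of its variables other than the identity. The
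rigid theories of \cite{szawiel12} are the linear theories without flabby
formula.

\begin{lemma}
\label{lem-crit}
\begin{enumerate}
\item If $s\sim t$, $s^\circ=t^\circ$ and $s\ne t$, then $\cE$ is not
rigid.
\item If $\cE$ has a normalizer, then $\sim$ is closed under cancellation
and $\cE$ is rigid.
\item If $\cE$ can be oriented into a left-linear convergent (terminating
and confluent) rewrite system, then it has a normalizer.
\item If $\cE$ is linear, then it is rigid iff it has no flabby formula,
iff it has a normalizer.
\end{enumerate}
In (3) and (4), the normalizer can be taken computable if $\cE$ is finite
and has finite classes.
\end{lemma}

\begin{proof}
(1) Apply cancellation along the path to a leaf where $s$ and $t$ differ.

(2) Let $c(\vec s)\sim c(\vec t)$ with $s_i^\circ\sim t_i^\circ$. Then
$\nf(s_i)$ and $\nf(t_i)$ have the same skeleton. So
$\nf(s_i)=l_i\nu$ and $\nf(t_i)=l_i\nu'$, where $c(\vec l)$ is linear and
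$\nu,\nu'$ map variables to variables. We get
$\nf(c(\vec l))\nu=\nf(c(\vec s))=\nf(c(\vec t))=\nf(c(\vec l))\nu'$.
Since $\sim$ preserves the set of variables, $\nu$ and $\nu'$ agree on the
variables of $\vec l$. Thus $s_i\sim t_i$. It follows that $\approx$ is
$\sim$, which does not relate distinct variables.

(3) Take the normal form. By left-linearity, $s\nu$ is normal whenever
$s$ is.

(4) By (1) and (2), it suffices to build a normalizer when no formula is
flabby. Since $\cE$ is linear, derivations lift: if $l$ is linear, $\nu$
maps variables to variables and $l\nu\sim t$, then $t=m\nu$ for some
linear $m\sim l$. Choose a representative in each $\sim$-class of
skeletons. By lifting, every linear $l$ is equivalent to a linear $l'$
whose skeleton is a representative. Two such formulas $l'$ differ by a
permutation of variables, so they are equal. For $s=l\nu$ with $l$
linear, let $\nf(s)=l'\nu$. This commutes with maps of variables. If
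$s\sim t$, then $t=m\nu$ with $m\sim l$ linear. So $m'=l'$ and
$\nf(t)=\nf(s)$. If $\cE$ and its classes are finite, the classes can be
computed, and we choose their least elements in some effective
enumeration.\qed
\end{proof}

The following systems are left-linear and convergent when oriented as
indicated. Termination follows from a lexicographic path ordering, and
the critical pairs are joinable.

\begin{itemize}
\item[(a)] Associativity of $\wedge$, currying and distributivity of
$\supset$, from left to right.
\item[(b)] Left distributivity from left to right, with associativity of
$\wedge$ and $\vee$ from right to left.
\item[(c)] The monoid laws for $(\wedge,\top)$ and $(\vee,\bot)$, from
left to right.
\end{itemize}

The systems (a) and (b) have finite classes. To see this, give the value
$2$ to variables, read $\wedge$, $\vee$ and $X\supset Y$ as product, sum
and $Y^X$, and any other connective as $2$ plus the sum of its arguments.
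The value of a formula is invariant by $\sim$ and bounds its height. So
both theorems apply to (a) and (b), which are not linear.
Theorem~\ref{th-main} also applies to (c), whose classes are infinite.

On the other hand, by Lemma~\ref{lem-crit}(1), no theory containing
commutativity is rigid. The same holds for idempotence, which gives
$(X\wedge X)\wedge(Y\wedge Y)\sim(X\wedge Y)\wedge(X\wedge Y)$. Left and
right distributivity are rigid separately but not together: expanding
$(X\vee Y)\wedge(Z\vee W)$ in the two possible orders gives two different
formulas with the same skeleton.

Stratification cannot be dropped from Theorem~\ref{th-main}(1). The
equation $(\top\supset\top)=\top$ is rigid by Lemma~\ref{lem-crit}, but
it allows one to encode the untyped $\lambda$-calculus in the type $\top$.

\begin{corollary}
\label{cor-lin}
Let $\cE$ be a finite set of valid linear equations with finite classes.
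An extension with the properties listed in Theorem~\ref{th-can} exists
iff no formula is flabby.
\end{corollary}

\begin{proof}
If no formula is flabby, use Lemma~\ref{lem-crit}(4) and
Theorem~\ref{th-can}. Otherwise, Theorem~\ref{th-main}(2) gives an
infinite reduction from a typable term, and it remains one in every
extension.\qed
\end{proof}

\begin{corollary}
Given $\cC$ and a finite set of linear equations on first-order
connectives, it is undecidable whether the calculus is strongly
normalizing.
\end{corollary}

\begin{proof}
By \cite[Theorem 3.1]{bojanczyk12}, it is undecidable whether a finite set
of linear equations over a finite signature has a flabby term. Make each
symbol of arity $n$ a connective having one constructor with argument
types $X_1,\ldots,X_n$. Then apply Theorem~\ref{th-main} and
Lemma~\ref{lem-crit}(4).\qed
\end{proof}


\section{Confluence}
\label{sec-confl}

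In this section, $\cE$ is arbitrary and terms need not be typable. Let
$\tto$ be the reflexive and transitive closure of ${\to}\cup{\sim}$. The
commutation argument of \cite{blanqui03} requires linear equations. We
use instead the Z-property of Dehornoy and van Oostrom \cite{dehornoy08}.

\begin{lemma}
\label{lem-confl}
$\tto$ is confluent. Two normal terms are convertible iff they are
related by $\sim$.
\end{lemma}

\begin{proof}
Let $t^\bullet$ be the complete development of $t$. It is obtained by
developing the immediate subterms or, if $t$ is a redex, by developing
its arguments and contracting it. The rules are left-linear and do not
overlap. The condition of $(\iota)$ is stable by substitution and
invariant by conversion of the arguments. So Takahashi's argument
\cite{takahashi95} applies: if $u$ is a parallel reduct of $t$, then
$t^\bullet$ is a parallel reduct of $u$. Using this twice, $t\to u$
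implies $u\to^*t^\bullet\to^*u^\bullet$.

Assume now that $u$ comes from $t$ by an $\cE$-step. We prove
$t^\bullet\sim u^\bullet$ by induction on $t$. For a step at the root,
this follows from $(l\theta)^\bullet=l\theta^\bullet$, which holds for
every formula $l$. For a step below the root, $t$ is a redex iff $u$ is
one. Indeed, the step replaces a type by a convertible type, and
abstractions and constructor terms are not types. We conclude by the
induction hypothesis, since $\sim$ is compatible with contexts and
substitution.

So every step from $t$ to $u$, of either kind, satisfies
$u\tto t^\bullet\tto u^\bullet$. It follows that $t\tto u$ implies
$t^\bullet\tto u^\bullet$. By induction on $n$, every term reached from
$t$ in at most $n$ steps then rewrites by $\tto$ to the $n$-th iterate of
$\bullet$ on $t$. This proves confluence.

Finally, $\cE$-steps preserve normal forms. They do not create a redex
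above them, as we have just seen, and $r\theta$ is normal when $l\theta$
is, since $l$ and $r$ have the same variables. The second claim thus
follows from confluence.\qed
\end{proof}

\begin{definition}[Cap and aliens]
A type is \emph{prime} if it is a product or has the form $X\vec u$ with
$X$ a variable. We write $(x:T)B\cong(x:T')B'$ if $T\simeq T'$ and
$B\simeq B'$, and $X\vec u\cong X\vec v$ if $\vec u\simeq\vec v$. Let
$\cP$ be the set of $\cong$-classes. A type $A$ is \emph{head normal} if
it is a formula over prime types, which are called its \emph{aliens}. Its
\emph{cap} $\cp(A)$ is the formula over $\cP$ obtained by replacing each
alien by its class.
\end{definition}

Normal types are head normal. Moreover, every type $\beta$-reduces to a
head normal type: if one ignores what is inside objects, products and
domains, predicates are simply typed $\lambda$-terms, with classes as
types.

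\begin{lemma}
\label{lem-free}
For head normal types, $A\simeq B$ iff $\cp(A)\sim\cp(B)$. Hence $\simeq$
and $\cong$ coincide on prime types, and the types modulo $\simeq$ form
the free $\cE$-algebra over $\cP$.
\end{lemma}

\begin{proof}
The implication from right to left is clear. For the converse, consider a
step from a head normal type. If it takes place strictly inside an alien,
this alien remains prime and stays in its $\cong$-class. Otherwise, it is
an $\cE$-step from $l\theta$ to $r\theta$ at a position of the cap,
possibly a leaf. Then $\theta$ maps the variables of $l$, which are those
of $r$, to head normal types, and the cap changes by an $\cE$-step. So
$\tto$ preserves head normal types and their caps modulo $\sim$. We
conclude by Lemma~\ref{lem-confl}.\qed
\end{proof}

In particular, convertible products have convertible components. For
kinds, this follows directly from confluence. The usual proofs
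\cite{barendregt92,blanqui05} then give the substitution and inversion
lemmas, uniqueness of types modulo $\simeq$, and subject reduction for
$(\beta)$. Subject reduction holds for $(\iota)$ too, since the
right-hand side has type $D_c(\vec B)\simeq D_c(\vec A)$.

\begin{lemma}
\label{lem-dec}
If every typable term has a normal form, then type-checking is decidable
iff $\sim$ is decidable on formulas.
\end{lemma}

\begin{proof}
For formulas $s$ and $t$, we have $\vec Y:\st,x:s\vdash x:t$ iff
$s\sim t$, by Lemma~\ref{lem-free}. So the condition is necessary.

Assume that it holds. We decide $\simeq$ on normal terms by induction on
their maximal size. For types, we compare the components of their aliens
and then their caps. Other normal terms admit no step at the root, so
they are compared componentwise. Normality can therefore be decided
bottom-up. Since $\to$ is recursively enumerable, a normal form of a
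typable term can be found by search. Thus $\simeq$ is decidable on typable
terms.

The standard type inference algorithm needs one more operation: finding a
typable product convertible to a given typable type, if there is one. Let
$A$ be a normal form of this type. If $A$ is convertible to a product,
then $\cp(A)$ is equivalent to an element of $\cP$. So $A$ has at least
one alien, and all its aliens are products convertible to $A$. They are
typable by inversion. Hence it suffices to test the first alien of
$A$.\qed
\end{proof}


\section{Strong normalization proof}
\label{sec-sn}

We assume that $\cE$ is rigid and stratified. We use Girard's candidates
\cite{girard89}. However, the candidates for $(A\wedge B)\wedge C$ and
$A\wedge(B\wedge C)$ must be equal, which is false for the usual
interpretation of $\wedge$. We therefore proceed in two steps. A type is
first evaluated in a free $\cE$-algebra generated by candidates, where the
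equations hold by construction. Each element of this algebra is then
mapped to a candidate, which takes all its decompositions into account.
Since $(\iota)$ inspects types, every value also records the term it
stands for, as in gluing constructions \cite{coquand18}.

A term is \emph{neutral} if it is neither an abstraction nor a constructor
term. A \emph{candidate} of class $\alpha$ is a set $S$ of terms of class
$\alpha$ such that:
\begin{itemize}
\item[(R1)] the elements of $S$ are strongly normalizing,
\item[(R2)] $S$ is closed under $\to$,
\item[(R3)] $S$ contains every neutral term of class $\alpha$ whose
one-step reducts are in $S$.
\end{itemize}
A candidate contains all the variables of its class. A candidate of class
$\ob$ is \emph{wide} if it contains all the strongly normalizing
constructor terms.

\begin{definition}[Values]
Let $\cl t$ be the $\simeq$-class of $t$. For each class $\alpha$, we
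define a set $M_\alpha$ of \emph{values}. Each value $m$ has a
\emph{label} $|m|$, which is a $\simeq$-class of terms of class $\alpha$.
\begin{itemize}
\item $M_\ob$ is the set of $\simeq$-classes of objects, and $|m|=m$.
\item An \emph{atom} is a pair $(\cl P,S)$ with $P$ a prime type and $S$ a
wide candidate. $M_\pr$ is the free $\cE$-algebra over the atoms, and
$|\cdot|$ is the homomorphism such that $|(\cl P,S)|=\cl P$.
\item $M_{\alpha\to\pi}$ is the set of pairs $(\cl P,f)$ with $P$ of class
$\alpha\to\pi$ and $f:M_\alpha\to M_\pi$ such that $|m|=\cl u$ implies
$|f(m)|=\cl{Pu}$. The label is $\cl P$, and we let
$(\cl P,f)\cdot m=f(m)$.
\end{itemize}
$M(u)$ denotes the set of values with label $\cl u$.
\end{definition}

The set $M(u)$ is never empty. For types, this follows from the existence
of head normal forms, since the set of all strongly normalizing objects
is a wide candidate. For other predicates, it follows by induction on the
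class.

\begin{lemma}
\label{lem-prod}
Let $S$ be a candidate of class $\alpha$, and let $(S_m)_{m\in M_\alpha}$
be candidates of a same class. Then
\[
\Pi(S,(S_m))=\{t\mid tu\in S_m\text{ for all }u\in S\text{ and }m\in M(u)\}
\]
is a candidate. It is wide if the $S_m$ have class $\ob$.
\end{lemma}

\begin{proof}
For (R1), apply $t$ to a variable. (R2) is immediate. (R3) is proved by
induction on the reductions of $u$, using the fact that $M(u)=M(u')$ if
$u\to u'$. If $t$ is a strongly normalizing constructor term, then $tu$ is
neutral and is not a redex. So $tu\in S_m$, by induction on the reductions
of $t$ and $u$.\qed
\end{proof}

An element $a$ of $M_\pr$ has a skeleton $a^\circ$, defined modulo $\sim$.
By Lemma~\ref{lem-free}, it only depends on $|a|$. Let $\equiv$ be the
least equivalence relation on $M_\pr$ such that
\begin{center}
if $c(\vec a)\equiv c(\vec b)$ and $|a_i|=|b_i|$ for all $i$, then
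$a_i\equiv b_i$ for all $i$.
\end{center}
Clearly, $a\equiv b$ implies $|a|=|b|$. The next lemma is the only place
where rigidity is used.

\begin{lemma}
\label{lem-atom}
Two atoms related by $\equiv$ are equal.
\end{lemma}

\begin{proof}
Take a derivation and represent its values by formulas over the atoms.
Replace the finitely many atoms involved by distinct variables. Since
equal labels give equivalent skeletons, we obtain a derivation for the
relation $\approx$ of Definition~\ref{def-rigid}.\qed
\end{proof}

We now associate a candidate $R(w)$ to every $w\in M_\pr$. Once $R(a)$ and
$R(b)$ are known, with $|a|=\cl A$ and $|b|=\cl B$, Lemma~\ref{lem-prod}
gives an atom
\[
a\Rrightarrow b=(\cl{A\A B},\ \{t\mid tu\in R(b)\text{ for all }u\in R(a)\}).
\]
For a simple type $T$, let $T(\vec a)$ be the value obtained by reading
$X_i$ as $a_i$ and $\A$ as $\Rrightarrow$.

\begin{lemma}
\label{lem-R}
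There is a family of candidates $(R(w))_{w\in M_\pr}$ such that an object
$t$ belongs to $R(w)$ iff:
\begin{itemize}
\item[(i)] $t$ is strongly normalizing,
\item[(ii)] $t\in S$ for every atom $(\cl P,S)\equiv w$,
\item[(iii)] whenever $t\to^*k(\vec B;\vec u)$ with $k$ a constructor of
$d$, there are $b_i\in M(B_i)$ such that $d(\vec b)\equiv w$ and
$u_j\in R(T_{k,j}(\vec b))$ for all $j$.
\end{itemize}
In particular, $w\equiv w'$ implies $R(w)=R(w')$.
\end{lemma}

\begin{proof}
First note that (i)--(iii) define a candidate, whatever the sets
$R(T_{k,j}(\vec b))$ are. Each condition is closed under reduction. For
(R3), a reduction from a neutral term to a constructor term has at least
one step.

Let the \emph{rank} of $w$ be the greatest depth of a formula equivalent
to $w^\circ$. By stratification, it is finite, and atoms have rank $0$. It
is invariant by $\equiv$. The rank of $d(\vec b)$ is at least that of each
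$b_i$, and it is greater if $d$ is higher-order.

We define $R$ on the values of rank $n$ by induction on $n$. In (iii),
$d(\vec b)$ has rank $n$. If $d$ is higher-order, then $n>0$, and the
$b_i$ and all the atoms have rank less than $n$. So $T_{k,j}(\vec b)$ and
its candidate are already defined. If $d$ is first-order, then
$T_{k,j}(\vec b)$ is some $b_i$, of rank at most $n$. The conditions thus
define a monotone operator on the families of sets of objects indexed by
the values of rank $n$. As for inductive types \cite{mendler91}, we take
its least fixpoint.\qed
\end{proof}

\begin{definition}[Interpretation]
A \emph{valuation} $\rho$ maps each variable to a value of its class. Let
$\cl{t}_\rho$ be the class of the term obtained from $t$ by substituting a
member of $|x\rho|$ for each free variable $x$. We define a value
$\I{t}_\rho$ with label $\cl t_\rho$ for every object or predicate $t$,
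and a candidate $\C{T}_\rho$ of class $\alpha$ for every $\alpha$-domain
$T$. For an object, $\I{t}_\rho=\cl t_\rho$. Otherwise:
\[
\begin{array}{rcl}
\I{X}_\rho&=&X\rho\\
\I{c(\vec A)}_\rho&=&c(\I{\vec A}_\rho)\\
\I{Pu}_\rho&=&\I{P}_\rho\cdot\I{u}_\rho\\
\I{[x:T]P}_\rho&=&(\cl{[x:T]P}_\rho,\ m\mapsto\I{P}_{\rho,x\mapsto m})\\
\I{(x:T)B}_\rho&=&(\cl{(x:T)B}_\rho,\ \Pi(\C{T}_\rho,(\C{B}_{\rho,x\mapsto m})))\\[1mm]
\C{A}_\rho&=&R(\I{A}_\rho)\quad\text{for a type $A$}\\
\C{\st}_\rho&=&\text{the set of strongly normalizing types}\\
\C{(x:T)K}_\rho&=&\Pi(\C{T}_\rho,(\C{K}_{\rho,x\mapsto m}))\quad\text{for a kind $K$.}
\end{array}
\]
We also let $\C{\Box}_\rho$ be the set of strongly normalizing kinds.
\end{definition}

The definition is by structural induction and only depends on the values
of the free variables. For a simple type $T$, we have
$\I{T}_{\vec X\mapsto\vec a}=T(\vec a)$.

\begin{lemma}
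\label{lem-inv}
We have $\I{V\{x\mapsto u\}}_\rho=\I{V}_{\rho,x\mapsto\I{u}_\rho}$, and
$V\simeq V'$ implies $\I{V}_\rho=\I{V'}_\rho$. The same holds for
$\C{\cdot}$.
\end{lemma}

\begin{proof}
The first claim is proved by induction on $V$. For the second, we consider
one step and use induction on $V$ again. There is nothing to prove for an
object. For a predicate, a $\beta$-step at the root is handled by the
first claim. An $\cE$-step at the root preserves the value because $M_\pr$
is an $\cE$-algebra. For a step below the root of a predicate or a kind,
note that each clause only depends on the interpretations and
$\simeq$-classes of the immediate subterms.\qed
\end{proof}

\begin{lemma}
\label{lem-abs}
Assume that $T'$ is strongly normalizing, and that
$v\{x\mapsto u\}\in\C{V}_{\rho,x\mapsto m}$ for all $u\in\C{T}_\rho$ and
$m\in M(u)$. Then $[x:T']v\in\C{(x:T)V}_\rho$.
\end{lemma}

\begin{proof}
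Taking $u=x$ shows that $v$ is strongly normalizing. By (R3) and induction
on the reductions of $T'$, $v$ and $u$, we have
$([x:T']v)u\in\C{V}_{\rho,x\mapsto m}$. So $[x:T']v$ belongs to
$\Pi(\C{T}_\rho,(\C{V}_{\rho,x\mapsto m}))$. This is the claim if $V$ is a
kind. If $V$ is a type, we must check (i)--(iii) for the atom
$\I{(x:T)V}_\rho$. Condition (i) is clear. Condition (ii) holds since, by
Lemma~\ref{lem-atom}, no other atom is related to this one. Condition
(iii) is vacuous for an abstraction.\qed
\end{proof}

We write $\theta,\rho\models\G$ if $x\theta\in\C{T}_\rho$ and
$x\rho\in M(x\theta)$ for all $x:T$ in $\G$. We say that $(c,\vec a)$ is
\emph{eliminable} if $\el_c(\vec A;t)\in\C{D_c}_{\vec X\mapsto\vec a}$ for
all $t\in R(c(\vec a))$ and all strongly normalizing types $\vec A$ such
that $a_i\in M(A_i)$.

\begin{lemma}
\label{lem-adeq}
Let $\G\vdash t:T$ and $\theta,\rho\models\G$. If the derivation does not
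use (elim), or if all pairs are eliminable, then $t\theta\in\C{T}_\rho$.
\end{lemma}

\begin{proof}
By induction on the derivation. The axiom, variable, weakening and (form)
rules are immediate.
\begin{itemize}
\item Conversion. By Lemma~\ref{lem-inv}.
\item Product. Both components are strongly normalizing by the induction
hypothesis. For the second one, we extend $\theta$ by $x\mapsto x$, with
$x$ fresh, and $\rho$ by any element of $M(x)$.
\item Abstraction. The premise typing the product shows that the domain is
strongly normalizing. We apply Lemma~\ref{lem-abs}.
\item Application $vu$ with $v:(x:U)V$. The term $v\theta$ belongs to
$\Pi(\C{U}_\rho,(\C{V}_{\rho,x\mapsto m}))$, by definition if $V$ is a
kind and by (ii) if it is a type. We take $m=\I{u}_\rho\in M(u\theta)$ and
apply Lemma~\ref{lem-inv}.
\item (intro). The term $k(\vec A;\vec u)\theta$ is a strongly normalizing
constructor term. This gives (i), and also (ii) since the candidates of
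atoms are wide. For (iii), we take $\vec b=\I{\vec A}_\rho$ and use
Lemma~\ref{lem-inv} and (R2).
\item (elim). By Lemma~\ref{lem-inv}, since $(c,\I{\vec A}_\rho)$ is
eliminable.\qed
\end{itemize}
\end{proof}

\begin{lemma}
\label{lem-elim}
Every pair $(c,\vec a)$ is eliminable.
\end{lemma}

\begin{proof}
The term $\el_c(\vec A;t)$ is neutral. By (R3) and induction on the
reductions of $\vec A$ and $t$, it suffices to consider a step at the
root. Then $t=k(\vec B;\vec u)$, where $k$ is a constructor of $c$ and
$\vec A\simeq\vec B$. By (iii), there are values $\vec b$ with
$|b_i|=|a_i|$, $c(\vec b)\equiv c(\vec a)$ and
$u_j\in R(T_{k,j}(\vec b))$. Hence $b_i\equiv a_i$ and $R(b_i)=R(a_i)$.

The operation $\Rrightarrow$ only depends on the labels and candidates of
its arguments. So $u_j\in R(T_{k,j}(\vec a))$. The derivation of
$\vec X:\st,\vec x:\vec T_k\vdash\hat k:D_c$ does not use (elim). We apply
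Lemma~\ref{lem-adeq} to it, with
$\theta=\{\vec X\mapsto\vec B,\vec x\mapsto\vec u\}$, $X_i\rho=a_i$ and
$x_j\rho=\cl{u_j}$. This shows that the reduct belongs to
$\C{D_c}_{\vec X\mapsto\vec a}$.\qed
\end{proof}

We can now prove Theorem~\ref{th-main}(1). Let $\G\vdash t:T$. Take the
identity for $\theta$, and any $\rho$ such that $x\rho\in M(x)$ for all
$x$. Since candidates contain the variables, $\theta,\rho\models\G$. By
Lemmas~\ref{lem-adeq} and~\ref{lem-elim}, $t$ is strongly normalizing. The
claim on type-checking follows from Lemma~\ref{lem-dec}.


\section{Necessity of rigidity}

We now prove Theorem~\ref{th-main}(2). No stratification is assumed. We
turn a derivation of $X\approx Y$, with $X\ne Y$, into an operator similar
to $J$. Since the arguments of a connective may occur negatively in its
constructors, this operator is written with continuations.

Let $\vec Y$ be the variables occurring in the derivation, and let
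$\sigma$ map all of them to $X$. Let
\[
\G_0=O:\st,\ z:(Z:\st)Z,\ j:(Z:\st)(Z':\st)Z\A Z'.
\]
\emph{Inert contexts} are given by $J::=[\,]\mid j\,A\,B\,J$, where $A$ and
$B$ are normal types without free object variables. If $v$ is normal, so
is $J[v]$.

Let $A$ and $B$ be built from $\vec Y$ with connectives and $\A$. A
\emph{channel} from $A$ to $B$ is an object $h$ such that
\[
\G_0,\vec Y:\st\vdash h:A\A(B\A O)\A O
\qquad\text{and}\qquad
(h\sigma)\,x\,q\to^*J[q\,x]
\]
for some inert $J$ and fresh variables $x$ and $q$. We say that $A$ and
$B$ are \emph{linked} if there are channels in both directions. We omit
the domains of abstractions when they are clear.

\begin{lemma}
$X$ and $Y$ are linked.
\end{lemma}

\begin{proof}
We prove that $s$ and $t$ are linked for every statement $s\approx t$ of
the derivation. If $s\sim t$, then $[x][q]\,q\,x$ is a channel. Symmetry is
clear. Two channels $h$ and $h'$ compose into
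$[x][q]\,h\,x\,([y]\,h'\,y\,q)$, which gives transitivity.

Before dealing with cancellation, let $h$ be a channel from $A_1\A A_2$ to
$B_1\A B_2$. Then the terms
\[
\begin{array}{l}
[x:A_2][q:B_2\A O]\;h\,([y:A_1]\,x)\,([f]\,q\,(f\,(z\,B_1))),\\[1mm]
[x:B_1][q:A_1\A O]\;h\,([y:A_1]\,j\,O\,A_2\,(q\,y))\,([f]\,j\,B_2\,O\,(f\,x))
\end{array}
\]
are channels from $A_2$ to $B_2$ and from $B_1$ to $A_1$ respectively. So,
if $A_1\A A_2$ and $B_1\A B_2$ are linked, then $A_i$ and $B_i$ are linked
for $i=1,2$.

Now let $h$ be a channel from $c(\vec s)$ to $c(\vec t)$, and assume that
$s_i^\circ\sim t_i^\circ$, that is, $s_i\sigma\sim t_i\sigma$, for all
$i$. Let $T$ be the $p$-th argument type of a constructor $k$ of $c$.
Consider
\[
[x:T(\vec s)][q:T(\vec t)\A O]\;
h\;k(\vec s;\vec u)\;([y:c(\vec t)]\,\el_c(\vec t;y)\,O\,\vec v),
\]
where $u_p=x$, the branch of $\vec v$ for $k$ is $[\vec x]\,q\,x_p$, and
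the other terms of $\vec u$ and $\vec v$ are $z$ applied to the required
type. After applying $\sigma$, the elimination meets
$k(\vec s\sigma;\vec u\sigma)$ and the condition of $(\iota)$ holds. So
this term is a channel from $T(\vec s)$ to $T(\vec t)$.

Hence, if $c(\vec s)$ and $c(\vec t)$ are linked, so are $T(\vec s)$ and
$T(\vec t)$ for every argument type $T$. Each $X_i$ occurs in some such
$T$. Descending along the arrows of $T$, we find that $s_i$ and $t_i$ are
linked.\qed
\end{proof}

Let $N$ be the type of Church numerals and $U=(X:\st)X\A N\A O$. Take a
channel $h$ from $X$ to $Y$. Let $h'$ be obtained from $h$ by substituting
$U$ for $Y$, and $X$ for the other variables of $\vec Y$. Then
$\G_0,X:\st\vdash h':X\A(U\A O)\A O$ and
$h'\{X\mapsto U\}=h\sigma\{X\mapsto U\}$. For any term $F$ of type
$(N\A O)\A N\A O$ in an extension of $\G_0$, let
\[
w_F=[X:\st][x:X][n:N]\;h'\,x\,([y:U]\,F\,(y\,U\,y)\,n),
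\qquad L_F=w_F\,U\,w_F.
\]
We have $w_F:U$ and $L_F:N\A O$. Moreover, there is an inert context $J$,
independent of $F$ and $n$, such that
\[
L_F\,n\to^*J[F\,L_F\,n].
\]

\medskip\noindent\textbf{A term without normal form.}
Take $F=[r][n]\,j\,O\,O\,(r\,n)$ and $t=L_F\,0$. Then $t\to^*J'[t]$ for a
non-empty inert context $J'$. If $t$ had a normal form $v$, then $v$ and
$J'[v]$ would be normal and convertible. By Lemma~\ref{lem-confl}, we
would have $v\sim J'[v]$. This is impossible, since $\cE$-steps preserve
the number of occurrences of $j$ outside types.

\medskip\noindent\textbf{Undecidability.}
For $i=0,1$, let $H_i$ be the set of indices of the Turing machines that
halt with output $i$ on the empty input. No decidable set contains $H_0$
and is disjoint from $H_1$. Primitive recursive functions are definable in
System F \cite{girard89}. So there is a closed term
$G:N\A N\A(Z:\st)Z\A Z\A Z\A Z$ such that, for numerals $e$ and $n$,
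$G\,e\,n\,O\,a_0\,a_1\,a_2$ reduces to $a_i$ if machine $e$ halts at step
$n$ with output $i\in\{0,1\}$, and to $a_2$ otherwise.

Add two variables $o_0,o_1:O$ to $\G_0$. For $i=0,1$, let
$t_{e,i}=L_F\,0$ with
\[
F=[r][n]\;G\,e\,n\,O\,o_0\,o_i\,(r\,(\mathit{succ}\;n)).
\]
Assume that machine $e$ halts at step $n$. If $e\in H_0$, both $t_{e,0}$
and $t_{e,1}$ reduce to $J^{n+1}[o_0]$. If $e\in H_1$, they reduce to
$J^{n+1}[o_0]$ and $J^{n+1}[o_1]$. These normal terms have different free
variables, so they are not convertible, by Lemma~\ref{lem-confl}. Now, by
uniqueness of types and Lemma~\ref{lem-free}, the judgment
\[
\G_0,\ o_0:O,\ o_1:O,\ P:O\A\st,\ x:P\,t_{e,0}\ \vdash\ x:P\,t_{e,1}
\]
is derivable iff $t_{e,0}\simeq t_{e,1}$. A type-checking algorithm would
thus separate $H_0$ from $H_1$. This completes the proof of
Theorem~\ref{th-main}.


\section{Canonicity}

We now prove Theorem~\ref{th-can} and assume its hypotheses. Then $\cE$ is
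rigid and stratified, $\sim$ is decidable on formulas, and a variable is
only equivalent to itself. We add rules for the cuts in which the
introduction and the elimination decompose the same proposition in
different ways. Like the coercions of Observational Type Theory
\cite{altenkirch07}, these rules are directed by the form of types. They
must commute with substitution and with the equations, and this is what
the normalizer is used for.

A \emph{cut pattern} is a tuple $(c,\vec s,k,\vec t)$, where $k$ is a
constructor of a connective $d$, $\vec s$ and $\vec t$ are skeletons fixed
by $\nf$, $c(\vec s)\sim d(\vec t)$ and $(c,\vec s)\ne(d,\vec t)$. For
each cut pattern, let $\vec l$ and $\vec m$ be the formulas obtained from
$\vec s$ and $\vec t$ by putting pairwise distinct variables $\vec Y$ at
the occurrences of $X_0$. The formulas $\nf(c(\vec l))$ and
$\nf(d(\vec m))$ have the same skeleton. Take the least equivalence on
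$\vec Y$ which relates the variables found at the same position in them,
and let $\nu$ map each variable to a representative of its class. Then
$c(\vec l\nu)\sim d(\vec m\nu)$. This is the most general equation with the
given pattern, in the following sense.

\begin{lemma}
\label{lem-gen}
Let $\vec a$ and $\vec b$ be formulas over a set $Q$, with
$a_i^\circ\sim s_i$ and $b_i^\circ\sim t_i$. There is a unique map
$\varphi$ from $\vec Y$ to $Q$ such that $\nf(a_i)=l_i\varphi$ and
$\nf(b_i)=m_i\varphi$. If $c(\vec a)\sim d(\vec b)$, then
$Y\nu\varphi=Y\varphi$ for all $Y$ in $\vec Y$.
\end{lemma}

\begin{proof}
The skeletons of $\nf(a_i)$ and $\nf(b_i)$ are $s_i$ and $t_i$, which
gives $\varphi$. If $c(\vec a)\sim d(\vec b)$, then
$\nf(c(\vec l))\varphi=\nf(c(\vec a))=\nf(d(\vec b))=\nf(d(\vec m))\varphi$.
So $\varphi$ is constant on the classes that define $\nu$.\qed
\end{proof}

Let $\Delta$ be the environment which declares a variable
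$e_s:s\A D_{c'}(\vec s\,')$ for each non-variable subformula
$s=c'(\vec s\,')$ of the formulas $l_i\nu$ and $m_i\nu$.

\begin{lemma}
\label{lem-rhs}
For each cut pattern, one can compute a term $r_0$ such that
\[
\vec Y:\st,\ \Delta,\ \vec x:\vec T_k(\vec m\nu)\ \vdash\ r_0:D_c(\vec l\nu)
\]
has a derivation that does not use (elim).
\end{lemma}

\begin{proof}
Write $A\Leftrightarrow B$ if $A\A B$ and $B\A A$ are inhabited in this
environment without using (elim). If $A_i\Leftrightarrow B_i$ for all $i$,
then $V(\vec A)\Leftrightarrow V(\vec B)$ for every type $V$ of System F,
by induction on $V$. By validity, it follows that $s\sim t$ implies
$s^F\Leftrightarrow t^F$.

If $e_s$ is declared in $\Delta$, then
$s\Leftrightarrow D_{c'}(\vec s\,')$. One direction is $e_s$. For the
other, we instantiate $Z$ by $s$ and use the constructors of $c'$ as
branches. By induction, $s\Leftrightarrow s^F$ for every subformula $s$ of
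the $l_i\nu$ and $m_i\nu$. Therefore
\[
D_d(\vec m\nu)\Leftrightarrow d(\vec m\nu)^F\Leftrightarrow
c(\vec l\nu)^F\Leftrightarrow D_c(\vec l\nu).
\]
We obtain $r_0$ by applying the resulting implication to
$\hat k\{\vec X\mapsto\vec m\nu\}$. All these constructions are
effective.\qed
\end{proof}

Let $r$ be obtained from $r_0$ by substituting
$[y:s]\,\el_{c'}(\vec s\,';y)$ for each $e_s$. A type is \emph{settled} if
it is head normal and all its aliens are products. We regard it as a
formula over the set of products. For each cut pattern, we add the rule
\[
(\tau)\qquad\el_c(\vec A;k(\vec B;\vec u))\ \to\ r(\varphi\cup\{\vec x\mapsto\vec u\})
\]
where $\vec A$ and $\vec B$ are settled, $A_i^\circ\sim s_i$,
$B_i^\circ\sim t_i$, and $\varphi$ is the map from $\vec Y$ to products
given by Lemma~\ref{lem-gen}. These side conditions do not mention
conversion. From now on, $\to$ and $\simeq$ include $(\tau)$, and the
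condition of $(\iota)$ refers to the new conversion.

\begin{lemma}
\label{lem-ext}
The results of Section~\ref{sec-confl}, including subject reduction, hold
for the extended calculus.
\end{lemma}

\begin{proof}
We first check that $(\iota)$ and $(\tau)$ never apply to the same term.
Interpret the class $\ob$ by a singleton, $\pr$ by the set of skeletons
modulo $\sim$, and $\alpha\to\pi$ by the full function space. Interpret
connectives by themselves and every product by $X_0$. This interpretation
is invariant by $\simeq$, since $(\iota)$ and $(\tau)$ only relate
objects. So convertible settled types have equivalent skeletons, and an
$(\iota)$-redex cannot match a cut pattern.

Since $\nf$ commutes with maps of variables, each $Y\varphi$ is the alien
of $\vec A,\vec B$ found at a position which only depends on their
skeletons. Thus $(\tau)$ is a family of left-linear rules, one for each
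$c$, $k$ and suitable tuple of skeletons, with products at the leaves.
These rules do not overlap. Since a product remains a product, they are
stable by substitution and by reduction of their arguments.

An $\cE$-step preserves the fact of being settled, in both directions, and
it preserves skeletons modulo $\sim$. So it neither creates nor destroys a
$(\tau)$-redex above it. If it takes place in the cap of some $A_i$ or
$B_i$, it leaves $\varphi$ unchanged. If it takes place inside an alien,
it changes $\varphi$ by $\cE$-steps. The proof of Lemma~\ref{lem-confl}
therefore applies. That of Lemma~\ref{lem-free} is unchanged.

For subject reduction, take a typable $(\tau)$-redex. By inversion, the
types $Y\varphi$ are typable, $\vec u:\vec T_k(\vec B)$ and
$c(\vec A)\simeq d(\vec B)$. By Lemma~\ref{lem-free}, and
Lemma~\ref{lem-gen} applied to the caps, $Y\nu\varphi\simeq Y\varphi$.
Hence $\vec A\simeq\vec l\nu\varphi$ and $\vec B\simeq\vec m\nu\varphi$.
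By substitution and conversion, the reduct has type $D_c(\vec A)$.
Finally, the proof of Lemma~\ref{lem-dec} applies since $(\tau)$ is
computable.\qed
\end{proof}

\begin{lemma}
\label{lem-sn2}
In the extended calculus, typable terms are strongly normalizing.
\end{lemma}

\begin{proof}
We repeat the construction of Section~\ref{sec-sn} with the new relations.
Everything up to Lemma~\ref{lem-adeq} is unchanged, since the new redexes
are headed by $\el$. By Lemma~\ref{lem-crit}(2), $\equiv$ is now equality.
It remains to prove that every pair $(c,\vec a)$ is eliminable.

We use induction on the greatest size of a formula equivalent to
$c(\vec a)^\circ$, which exists since classes are finite. We argue as in
Lemma~\ref{lem-elim}. The only new case is a $(\tau)$-step at the root of
$\el_c(\vec A;k(\vec B;\vec u))$. Let $\varphi$ be the map used by this
step. The types $Y\varphi$ are subterms of $\vec A,\vec B$, so they are
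strongly normalizing.

By (iii), there are $b_i\in M(B_i)$ such that $d(\vec b)=c(\vec a)$ and
$u_j\in R(T_{k,j}(\vec b))$. Lemma~\ref{lem-gen} gives a map $\psi$ from
$\vec Y$ to atoms such that $\vec a=\vec l\nu\psi$ and
$\vec b=\vec m\nu\psi$ in $M_\pr$. Moreover, $Y\psi\in M(Y\varphi)$.
Indeed, both $Y\mapsto|Y\psi|$ and $Y\mapsto\cl{Y\varphi}$ are the unique
map that Lemma~\ref{lem-gen} associates to the caps of $\vec A,\vec B$.

Let $e_s$ be declared in $\Delta$, with $s=c'(\vec s\,')$. Then $s$ is a
strict subformula of $c(\vec l\nu)$ or of $d(\vec m\nu)$, and both have a
skeleton equivalent to $c(\vec a)^\circ$. So the induction hypothesis
applies, and $(c',\vec s\,'\psi)$ is eliminable. By Lemmas~\ref{lem-inv}
and~\ref{lem-abs},
\[
[y:s\varphi]\,\el_{c'}(\vec s\,'\varphi;y)\in\C{s\A D_{c'}(\vec s\,')}_\psi.
\]
Let $\theta$ extend $\varphi$ by mapping each $e_s$ to this term and
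$\vec x$ to $\vec u$. Let $\rho$ extend $\psi$ by the $\simeq$-classes of
these objects. Then $\theta,\rho$ satisfy the environment of
Lemma~\ref{lem-rhs}. By Lemma~\ref{lem-adeq}, the reduct $r_0\theta$
belongs to $\C{D_c(\vec l\nu)}_\rho=\C{D_c}_{\vec X\mapsto\vec a}$.\qed
\end{proof}

\begin{lemma}
\label{lem-cons}
In the extended calculus, there is no closed proof of $(Z:\st)Z$.
\end{lemma}

\begin{proof}
We use the two-valued model. Interpret $\ob$ by a singleton, $\pr$ by the
truth values and $\alpha\to\pi$ by the full function space. A type
$(x:T)B$ is read as an implication if $T$ is a type, and as a universal
quantification if $T$ is a kind. A connective $c$ is read as the truth
function of $D_c$. This model is sound for System F, so it satisfies the
valid equations, and it is invariant by $\simeq$. By induction on
derivations, the type of an object is true whenever the types declared in
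the environment are true. But $(Z:\st)Z$ is false.\qed
\end{proof}

\begin{lemma}
\label{lem-canon}
In the extended calculus, a normal object $t$ typable in the empty
environment is an abstraction or a constructor term.
\end{lemma}

\begin{proof}
By induction on $t$, which is not a variable. By Lemma~\ref{lem-free}, no
product is convertible to a type $c(\vec A)$, since the class of a
variable is a singleton.

If $t=vu$, then the type of $v$ is a product. By the induction hypothesis,
$v$ is an abstraction. By inversion, its bound variable has the class of
$u$. So $t$ is a redex, a contradiction.

If $t=\el_c(\vec A;v)$, then similarly $v=k(\vec B;\vec u)$, where $k$ is a
constructor of some $d$ and $c(\vec A)\simeq d(\vec B)$. The types
$\vec A,\vec B$ are closed and normal, hence settled. By
Lemma~\ref{lem-free}, $c(\cp(\vec A))\sim d(\cp(\vec B))$. If $c=d$ and
$A_i^\circ\sim B_i^\circ$ for all $i$, then $\vec A\simeq\vec B$ by
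Lemma~\ref{lem-crit}(2), and $(\iota)$ applies. Otherwise, $(\tau)$
applies. In both cases, $t$ is not normal.\qed
\end{proof}

Theorem~\ref{th-can} follows from Lemmas~\ref{lem-ext} to~\ref{lem-canon}.
Note that a closed normal proof of $c(\vec A)$ may introduce any
decomposition of this proposition modulo $\cE$. If $c$ occurs in no
equation, it is headed by a constructor of $c$, by Lemma~\ref{lem-free}.
For instance, every closed term of such a type of booleans evaluates to
$true$ or $false$.


\section{Conclusion}

Equations on predicate symbols were excluded in \cite{blanqui03} on the
basis of commutativity. We have shown that, for equations on connectives,
the relevant property is rigidity. Without it, the ordinary computation
rule for a matching introduction and elimination is enough to lose both
normalization and decidability. With it, every stratified theory gives a
strongly normalizing calculus. Associativity, currying and the
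distributivity of implication over conjunction can be added together while
keeping decidable type-checking and canonical closed proofs.

Our connectives are propositional and have non-dependent eliminations. We
have not considered equations on the built-in product, on quantifiers or
on dependent sums, nor the combination with the rules on objects of
\cite{blanqui03}. It also remains to be seen whether Theorem~\ref{th-can}
extends to unit laws, and whether stratification can be weakened to a
positivity condition in the style of \cite{mendler91}.


\end{document}
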